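# Private Optimization of Smooth Strongly Convex Costs: Paying for the Codimension of the Pareto Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A user wishes to minimize a weighted sum of $m$ cost functions on $\mathbb R^d$. Only she knows the weights. Only a data provider knows the functions, and he returns their gradients at the points she queries. She needs the minimizer to accuracy $\epsilon$, and the minimizers compatible with her queries must not fit inside $L-1$ balls of diameter $\delta$. For $d=1$, Z. Xu showed that this protection costs at most about $2L$ extra queries, whatever $m$ and $\epsilon$ are.

We ask how the cost depends on the number of cost functions, and find that it is governed by the codimension of their Pareto set. Suppose that the costs are smooth and strongly convex with a sufficiently large condition number, that their gradients have the largest possible rank at the equal-weights minimizer, and that $\delta$ and $\epsilon/\delta$ are sufficiently small. Then:

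1. If $m>d$, privacy costs at most $L$ extra queries, plus a term independent of $\epsilon$, $\delta$ and $L$.
2. If $m\le d$, the query complexity is of order $d\log(1/\epsilon)+L(d-m+1)\log(\delta/\epsilon)$. The cost of privacy is thus multiplicative, already for two functions in the plane.

Both statements follow from one theorem, which determines the query complexity up to an absolute constant factor for every rank and every condition number above an absolute constant.

## 1 Introduction

A user who optimizes with someone else's data reveals her preferences through the questions she asks. The Private Optimization model of Xu [1] measures the effort needed to limit this disclosure. Its conclusion, for a scalar decision, is that the user need not repeat her search in $L$ places in order to hide among $L$ candidates. She runs a single search and plants decoys at two queries apiece.

The number $m$ of cost functions does not appear in that conclusion. Does it ever matter? Is it easier to conceal a compromise among many criteria than a compromise between two? We show that it is, once the decision has more than one coordinate, and that the change occurs exactly when $m$ exceeds the dimension.

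### 1.1 Preview of the Model

The user holds positive weights $\alpha$ and seeks the minimizer $x^*$ of $\sum_i\alpha_if_i$ over $\mathbb R^d$. Each query returns all $m$ gradients at one point. The provider knows the functions and the user's strategy, so he can list the minimizers of all weights that would have produced the observed queries. This list is his *information set*. A private strategy finds $x^*$ while keeping the information set large.

A feature of this model is that the adversary knows the functions. He therefore knows in advance that $x^*$ lies on their *Pareto set*, the set of minimizers of weighted sums, while the user does not know where that set is. In [1] the Pareto set is assumed to fill the whole interval, so a decoy is credible wherever it is placed. In general its dimension is at most $m-1$. When $m\le d$, the user has to find the Pareto set before she can hide on it.

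### 1.2 Preview of Main Results

Let $\kappa$ be the condition number of the costs, assumed to exceed an absolute constant. Suppose that their gradients have rank at least $r$, in a quantitative sense, at the equal-weights minimizer. The nondegenerate case is $r=\min\{d,m-1\}$. In the regime $\epsilon\ll\delta\ll L^{-1/r}$, made precise in Theorem 1, the least number of queries of a private strategy is, up to absolute constant factors,

$$
\min\{d,\sqrt\kappa\}\log\frac1\epsilon\;+\;L\;+\;L\min\{d-r,\sqrt\kappa\}\log\frac\delta\epsilon .
$$

1. The lower bound comes from a provider who makes every part of the Pareto set separately hard to find. The difficulty is that the user chooses where to put her decoys, so the instance cannot have an easy spot anywhere.
2. The upper bound comes from a deterministic strategy that locates each decoy in only $d-r$ directions. It accounts for the other $r$ directions by choosing the decoy's weights afterwards.

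### 1.3 Related Work

For strictly convex costs on $[0,1]$ and $2\epsilon<\delta\le1/L$, Xu [1] places the query complexity between $\log(\delta/\epsilon)+2L-4$ and $\log(1/L\epsilon)+2L-1$. He leaves higher dimensions and randomized strategies for future work. We borrow his device of using the size of $\alpha$ to select a fake search.

Later work concerns an eavesdropper who does not know the responses. Under worst-case criteria, the overhead is additive in $L$ for binary search [2, 4] and for univariate convex optimization [5]. It remains additive in $\mathbb R^d$, with $L^{1/d}$ in place of $L$, for coordinate queries [4] and separable functions [5]. In these papers and in [3], a multiplicative overhead arises only under Bayesian criteria. We obtain one under the original worst-case criterion, and we assume no separability. Our adversary is different, however, so we do not settle the non-separable problem posed in [5].

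For a single function, the order $\min\{d,\sqrt\kappa\}\log(1/\epsilon)$ is classical up to a logarithmic factor [6], and we claim no novelty for that term. Our lower bound builds on the coordinate-by-coordinate resisting oracle of Nemirovski and Yudin [6], and on the decreasing offsets and local smoothing used by Guzmán and Nemirovski [7]. The new ingredient is a way to run such an oracle on a continuum of fibers at once. Sampaio [8] proves a lower bound of order $\sqrt\kappa\log(1/\epsilon)$ for finding one Pareto-stationary point by span methods in high dimension. His instances have a flat Pareto set, on which one solution yields all the others.

The geometry of Pareto sets of strongly convex problems is studied in [9]. Our strategy moves along this set as continuation methods do [10, 11], and it uses cutting planes for monotone equations as in [14].

#### 1.3.1 Organization of the Paper

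Sections 2 and 3 define the model and the privacy criterion. Section 4 states and interprets the main theorem. After the preliminaries in Section 5, we prove the lower bounds in Section 6 and the upper bound in Section 7. Section 8 concludes, and Appendix A contains the deferred proofs.

## 2 The Private Optimization Model in $\mathbb R^d$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbf 1$ for the all-ones vector. Logarithms are in base 2. For weights $\alpha\in\mathcal A=(0,\infty)^m$ and costs $f=(f_1,\dots,f_m)$, let

$$
g_\alpha=\frac{\sum_i\alpha_if_i}{\sum_i\alpha_i},\qquad x^*(\alpha,f)=\arg\min_{x\in\mathbb R^d}g_\alpha(x).
$$

The response to a query $q\in\mathbb R^d$ is the $d\times m$ matrix $\nabla f(q)=[\nabla f_1(q)\ \cdots\ \nabla f_m(q)]$.

### 2.1 User Strategy

A strategy $\phi$ of length $N$ chooses each of $q_1,\dots,q_N$, and then an estimate $\hat x$, as a function of $\alpha$, the earlier responses, and a random seed $Y$ from a finite set. It is *deterministic* if it ignores $Y$. We denote its sequence of queries by $Q(\phi,\alpha,f,Y)$.

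### 2.2 Cost Functions

Fix $d\ge1$, $m\ge2$, an integer $1\le r\le\min\{d,m-1\}$, $\kappa\ge1$ and $\sigma\in(0,1]$. The class $\mathcal F$ consists of all $f$ with the following properties.

- **(F1)** Each $f_i:\mathbb R^d\to\mathbb R$ is 1-strongly convex, has a $\kappa$-Lipschitz gradient, and attains its minimum in the closed unit ball.
- **(F2)** At $\bar x=x^*(\mathbf 1,f)$, the $r$th largest singular value of $\nabla f(\bar x)$ is at least $\sigma$.

Some condition like (F2) is needed, since identical costs leave nothing to hide. Because $\nabla f(\bar x)\mathbf 1=0$, the rank cannot exceed $\min\{d,m-1\}$. We call $\{x^*(\alpha,f):\alpha\in\mathcal A\}$ the Pareto set, and we put

$$
H=\frac{m\kappa}{\sigma},\qquad D=\min\{d,\sqrt\kappa\},\qquad D_\perp=\min\{d-r,\sqrt\kappa\}.
$$

By (F1),

$$
|x-x^*(\alpha,f)|\le|\nabla g_\alpha(x)|\le\kappa|x-x^*(\alpha,f)|. \tag{2.1}
$$

Also $|\nabla g_\alpha(0)|\le\kappa$, so the Pareto set lies in the ball of radius $\kappa$. If $\alpha$ and $\beta$ each sum to one, then (2.1) at $x=x^*(\beta,f)$ gives

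$$
|x^*(\alpha,f)-x^*(\beta,f)|\le\sqrt m\,\kappa(\kappa+1)|\alpha-\beta|\le H^2|\alpha-\beta|. \tag{2.2}
$$

### 2.3 Available Information

The user knows $\alpha$, $Y$ and the class $\mathcal F$. The provider knows $f$, $\phi$ and the queries.

## 3 Private User Strategies

The following definitions extend those of [1].

**Definition 1.** The *information set* of a query sequence $Q$ is

$$
\mathcal I(\phi,f,Q)=\{x^*(\alpha,f):\alpha\in\mathcal A,\ Q(\phi,\alpha,f,Y)=Q\text{ for some }Y\}.
$$

**Definition 2.** A strategy $\phi$ is *$(\epsilon,\delta,L)$-private* if the following hold for every $\alpha\in\mathcal A$, every $f\in\mathcal F$ and every seed $Y$.

1. *Accuracy constraint:* $|\hat x-x^*(\alpha,f)|\le\epsilon/2$.
2. *Privacy constraint:* $\mathcal I(\phi,f,Q(\phi,\alpha,f,Y))$ cannot be covered by $L-1$ closed balls of diameter $\delta$.

Let $N^*(\epsilon,\delta,L)$ be the least length of a private strategy. Let $N_0(\epsilon)$ be the least length of a strategy that meets the accuracy constraint alone.

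## 4 Main Result

**Theorem 1.** *There are absolute constants $\kappa_0,c,C>0$ with the following property. Suppose that $\kappa\ge\kappa_0$, that $L\ge2$ is an integer, and that*

$$
0<H^{12}\epsilon\le\delta\le H^{-12}L^{-1/r}. \tag{4.1}
$$

*Then*

$$
c\,\Phi\le N^*(\epsilon,\delta,L)\le C\,\Phi,\qquad\text{where}\quad\Phi=D\log\frac1\epsilon+L+LD_\perp\log\frac\delta\epsilon .
$$

*Moreover, $cD\log(1/\epsilon)\le N_0(\epsilon)\le CD\log(1/\epsilon)$, and if $r=d$, then*

$$
N^*(\epsilon,\delta,L)\le N_0(\epsilon)+L+CD\log H .
$$

*The upper bounds are attained by deterministic strategies.*

Specializing to the largest possible rank exhibits the transition.

**Corollary 1.** *In the setting of Theorem 1, let $r=\min\{d,m-1\}$ and $\kappa\ge d^2$.*

1. *If $m>d$, then $0\le N^*-N_0\le L+Cd\log H$.*
2. *If $m\le d$ and $\epsilon\le\delta^2$, then $N^*/N_0$ lies between two absolute constant multiples of*
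$$1+L\,\frac{d-m+1}{d}.$$

Thus, in the second case with $m\le d/2$, privacy costs a constant fraction of $L$ complete searches. Theorem 1 also shows that, in its regime, randomization saves at most a constant factor.

### 4.1 Interpretations and Considerations

**An example in the plane.** Let $d=2$. With three costs in general position, the three gradients at a point near $\bar x$ have the origin in their convex hull. One query shows the user that the point is optimal for some weights, and a user with those weights could stop there. With two costs, the gradients must point in opposite directions, which happens only along a curve. Locating the curve at one place determines it at distance $\delta$ only to within a multiple of $\delta$. Each new decoy then requires a search from scale $\delta$ down to scale $\epsilon$.

**The range of $\delta$.** For $r=\min\{d,m-1\}$, the upper limit in (4.1) is necessary up to a power of $H$. By Section 2.2, the Pareto set is an $H^2$-Lipschitz image of a subset of the unit ball of $\mathbb R^r$. It is therefore covered by at most $\max\{1,(8H^2/\delta)^r\}$ balls of diameter $\delta$. Hence no strategy is private when $\delta\ge16H^2L^{-1/r}$.

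**Null sets.** The criterion in [1] lets the provider discard a set of measure zero before covering. The natural counterpart here uses $r$-dimensional Hausdorff measure. That criterion is more demanding than Definition 2, so our lower bounds apply to it. Section 7.3 shows that our strategy meets it as well.

## 5 Preliminaries

### 5.1 Notation and Terminology

From now on we assume (4.1) and take $\kappa_0$ sufficiently large. Note that $\kappa\le H/2$ and $\epsilon\le H^{-24}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, while $C_0$ and $C_1$ stay fixed.

Fix a smooth $\psi_0:\mathbb R\to[0,1]$ with $\psi_0(0)=1$ that vanishes on $[1/2,\infty)$, and let $\psi(x)=\psi_0(|x|^2)$. In every dimension, $\psi$ is supported inside the unit ball, and $|\nabla\psi|,\|\nabla^2\psi\|\le C$.

### 5.2 Useful Properties

The three lemmas below are proved in Appendix A. The first two supply search routines.

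**Lemma 1.** *Let $E$ be an affine space of dimension $k\ge1$, and let $p\in E$, $\Lambda\ge1$ and $\xi>0$. Let $R$ take values in the direction space of $E$. Suppose that on the ball $\{x\in E:|x-p|\le3|R(p)|\}$, the map $R$ is defined and $\Lambda$-Lipschitz, and*

$$
\langle R(x)-R(x'),x-x'\rangle\ge\tfrac12|x-x'|^2 .
$$

*Then at most $Ck\log(2+\Lambda|R(p)|/\xi)$ evaluations of $R$, all in this ball, suffice to reach an evaluated point $x$ with $|R(x)|\le\xi$.*

**Lemma 2.** *Given $\alpha$, $p$ and $\xi>0$, at most $CD\log(2+\kappa|\nabla g_\alpha(p)|/\xi)$ queries suffice to reach a queried point $x$ with $|\nabla g_\alpha(x)|\le\xi$.*

Taking $p=0$ and $\xi=\epsilon/2$ gives $N_0(\epsilon)\le CD\log(1/\epsilon)$.

The third lemma says that a credible minimizer must be close to a query. Fix a $d\times m$ matrix $[u_1\ \cdots\ u_m]$ whose first $r$ rows are orthonormal and orthogonal to $\mathbf 1$, and whose other rows vanish. Call $G\in C^\infty(\mathbb R^d)$ *regular* if $2I\preceq\nabla^2G\preceq(\kappa-1)I$ and its minimizer has norm at most $1/4$. Define

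$$
f_i^G(x)=G(x)-\langle u_i,x\rangle .
$$

**Lemma 3.** *If $G$ is regular, then $f^G\in\mathcal F$. If in addition $\phi$ meets the accuracy constraint, then every point of $\mathcal I(\phi,f^G,Q)$ lies within $\lambda:=C_1\kappa\epsilon$ of a query in $Q$.*

By (4.1), $\lambda\le\delta/10$.

## 6 Proof of Theorem 1: Lower Bounds

The main step is the following proposition. It says that approaching the minimizer in $y$, at any $t$ of the user's choice, takes many queries near that same $t$.

**Proposition 1.** *There is an absolute constant $C_0\ge 2$ such that the following holds. Let $r'\ge0$ and $k,J\ge1$ be integers, and let $\rho>0$. Consider a deterministic procedure that makes $N$ adaptive gradient queries $(t_n,y_n)\in\mathbb R^{r'}\times\mathbb R^k$. There is a $C^\infty$ function $G$ such that:*

1. *$2I\preceq\nabla^2G\preceq C_0k^2I$.*
2. *The minimizer of $G$ has norm at most $2\rho$, and $\nabla_yG(t,y)=0$ implies $|y|\le\rho$.*
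3. *When the procedure is run on $G$, if $|\nabla_yG(t_n,y_n)|<100^{-J}\rho/C_0$, then more than $kJ$ indices $n'$ satisfy $|t_{n'}-t_n|\le2kJ\rho$.*

### 6.1 The Three Lower Bounds

Let $\phi$ be a private strategy of length $N$. We show that $N$ is at least a constant multiple of each term of $\Phi$.

Fix $\alpha=\mathbf 1$ and a seed. The responses for $f^G$ are determined by $\nabla G$, so $\phi$ becomes a deterministic procedure to which Proposition 1 applies. If $r'+k<d$, we extend $G$ to $\mathbb R^d$ by adding the squared norm of the remaining coordinates. The result is regular whenever $\rho\le1/8$ and

$$
k\le k_0:=\big\lfloor\sqrt{(\kappa-1)/C_0}\big\rfloor .
$$

Note that $k_0\ge c\sqrt\kappa$. Note also that, by greedy selection, a set that cannot be covered by $L-1$ balls of diameter $\delta$ contains $L$ points at mutual distances greater than $\delta/2$.

**Lower bound $L$.** Take $G(x)=|x|^2$. By Lemma 3, each of the $L$ separated points in the information set has a query within $\delta/10$. These queries are distinct.

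**Lower bound $cD\log(1/\epsilon)$.** Take

$$
r'=0,\qquad k=\min\{d,k_0\},\qquad J=\Big\lfloor\tfrac1{16}\log\tfrac1\epsilon\Big\rfloor,\qquad\rho=\tfrac18 .
$$

Since $g_{\mathbf 1}=G$, Lemma 3 gives a query at which $|\nabla G|\le\kappa\lambda$. We have

$$
\kappa\lambda<\frac{\sqrt\epsilon}{8C_0}\le\frac{100^{-J}\rho}{C_0},
$$

so $N>kJ$. Only accuracy was used, so this bound also holds for $N_0(\epsilon)$.

**Lower bound $cLD_\perp\log(\delta/\epsilon)$.** We may assume $r<d$. Take

$$
r'=r,\qquad k=\min\{d-r,k_0\},\qquad J=\Big\lfloor\tfrac1{16}\log\tfrac\delta\epsilon\Big\rfloor,\qquad\rho=\frac{\delta}{20kJ}.
$$

Then $J\cdot100^J\le2^{8J}\le\sqrt{\delta/\epsilon}$. Since $\delta/\epsilon\ge H^{12}$,

$$
\frac{100^{-J}\rho}{C_0}\ge\frac{H^6\epsilon}{20C_0k}>\kappa\lambda. \tag{6.1}
$$

The vectors $u_i$ have only $t$-components. Every Pareto point therefore has the form $(t,y,0)$ with $\nabla_yG=0$, and hence $|y|\le\rho\le\delta/20$. Consequently the $L$ separated points of the information set have $t$-components $t^{(1)},\dots,t^{(L)}$ at mutual distances greater than $2\delta/5$.

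By Lemma 3, the $l$th point has a query within $\lambda$, and $|\nabla_yG|\le\kappa\lambda$ at that query. By (6.1) and Proposition 1, more than $kJ$ queries have their $t$-component within $\lambda+2kJ\rho\le\delta/5$ of $t^{(l)}$. These $L$ groups of queries are disjoint, so $N\ge LkJ$.

It remains to prove Proposition 1.

### 6.2 A Family of Hard Functions

One could try to divide the $t$-space into regions and place an independent hard instance over each. But the instances must be joined smoothly, and the user could put her decoys at the seams. We instead let the instance grow around her queries.

Let $\gamma\le1/33$ be a small absolute constant, fixed in Lemma 6, and set

$$
\eta=\frac1{100},\qquad\mu=\frac1{200k},\qquad w=\frac1{10k},\qquad s_j=\frac{\gamma\rho}{\sqrt k}\,\eta^j .
$$

A *mark* consists of a location $t'\in\mathbb R^{r'}$, a level $j\in\{0,\dots,J-1\}$, a coordinate $i\in\{1,\dots,k\}$, a sign $\omega=\pm1$, and a height $h\in(3,4]$. A finite set of marks is *admissible* if any two marks with the same level and coordinate have locations more than $2\rho$ apart.

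Fix an admissible set. Let $h_{j,i,\omega}(t)$ be the sum of $h\,\psi((t-t')/\rho)$ over the marks of type $(j,i,\omega)$. For fixed $(j,i)$ these bumps have disjoint supports. Thus $0\le h_{j,i,\omega}\le4$, and at each $t$ at most one of $h_{j,i,+}$ and $h_{j,i,-}$ is nonzero. Define vectors in $\mathbb R^k$ by

$$
a_{j,i}=\frac{h_{j,i,-}-h_{j,i,+}}2,\qquad c_0=0,\qquad c_{j+1}=c_j+s_ja_j,\qquad z_j=\frac{y-c_j(t)}{s_j}.
$$

Then $|a_j|_\infty\le2$ and $\eta z_{j+1}=z_j-a_j$. The point $c_j(t)$ is the center of the level-$j$ search in the fiber over $t$.

Let $b_0=0$ and $b_{j+1}=b_j+\frac52s_j^2$. For $p=(j,i,\omega)$ with $j<J$, define the *piece* $P_p$ and its width $w_p$ by

$$
P_p(t,y)=b_j+s_j^2\Big(\omega z_{j,i}+h_{j,i,\omega}(t)+\frac\mu2|z_j|^2\Big),\qquad w_p=ws_j^2 .
$$

Let the $X_p$ be independent random variables with a fixed smooth, even density supported in $[-1,1]$. Define

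$$
F(t,y)=\mathbb E\max_p\big(P_p(t,y)+w_pX_p\big),\qquad G(t,y)=\frac4\mu F(t,y)+2|t|^2 .
$$

A piece $p$ is *dominated* at a point if $P_p+w_p<P_{p'}-w_{p'}$ there for some $p'$. Otherwise it is *active*. A dominated piece never attains the maximum near that point, so deleting dominated pieces does not change $F$ near it.

Finally, put

$$
M_j=\max_{i,\omega}\,(\omega z_{j,i}+h_{j,i,\omega})=\max_i\big(|z_{j,i}-a_{j,i}|+|a_{j,i}|\big).
$$

The two expressions give

$$
\max\{|z_j|_\infty,\ \eta|z_{j+1}|_\infty\}\le M_j\le\min\{|z_j|_\infty+4,\ \eta|z_{j+1}|_\infty+2\}. \tag{6.2}
$$

**Lemma 4.** *At every point, the following hold for $j<J-1$.*

1. *If $M_j\le2.1$, all pieces of level $j$ are dominated.*
2. *If $M_j>2.1$, then $M_{j+1}>10$.*
3. *If $M_j\ge3$, all pieces of levels greater than $j$ are dominated.*

*In particular, at most two levels contain active pieces.*

*Proof.* Statement 2 follows from (6.2). The largest piece of level $j$ is $V_j=b_j+s_j^2(M_j+\frac\mu2|z_j|^2)$, and

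$$
\frac{V_{j+1}-V_j}{s_j^2}=\frac52-M_j+\eta^2M_{j+1}-\frac\mu2\big\langle a_j,\ z_j+(z_j-a_j)\big\rangle .
$$

By (6.2), $0\le\eta^2M_{j+1}\le\eta M_j+4\eta^2$, and the last term has absolute value at most $2k\mu M_j=M_j/100$. Hence

$$
2.5-1.01M_j\le\frac{V_{j+1}-V_j}{s_j^2}\le2.51-0.98M_j .
$$

The ratio exceeds $0.3$ if $M_j\le2.1$, and it is below $-0.3$ if $M_j\ge3$. The widths at levels $j$ and $j+1$ sum to at most $0.2s_j^2$. This proves statement 1. Together with statement 2, it proves statement 3 by induction.

Let $j^*$ be the first level with $M_{j^*}>2.1$, or $J-1$ if there is none. Only levels $j^*$ and $j^*+1$ can contain active pieces. ∎

**Lemma 5.** *For every $t$ we have $\min_yF(t,y)\le b_J<2.6s_0^2$. For every $(t,y)$ we have $F(t,y)\ge s_0|y|_\infty$. If $M_j(t,y)\ge3$ for some $j<J$, then $F(t,y)-\min_{y'}F(t,y')\ge s_J^2$.*

*Proof.* At $y=c_J(t)$ we have $z_J=0$, so $|z_{J-1}|_\infty\le M_{J-1}\le2$. Applying Lemma 4(2) backwards shows that every $M_j\le2.1$. Only level $J-1$ is active, and

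$$
F\le b_{J-1}+s_{J-1}^2(2+0.01+w)\le b_J .
$$

By Jensen's inequality, $F\ge V_j\ge b_j+s_j^2M_j$ everywhere. The case $j=0$ gives $F\ge s_0|y|_\infty$. Finally, $b_J-b_j<2.6s_j^2$, so $M_j\ge3$ gives $F-b_J\ge0.4s_j^2\ge s_J^2$. ∎

**Lemma 6.** *If $\gamma$ is a small enough absolute constant, then for every admissible set of marks, $G$ is $C^\infty$ and $2I\preceq\nabla^2G\preceq Ck^2I$.*

The proof is in Appendix A.4. The bound does not depend on $J$, because at most two levels are active at any point.

Lemma 6 gives part 1 of Proposition 1. For part 2, if $\nabla_yG(t,y)=0$, then $y$ minimizes $F(t,\cdot)$, and Lemma 5 gives $|y|\le2.6\sqrt k\,s_0\le\rho$. At the minimizer of $G$, moreover,

$$
2|t|^2\le\min_yG(0,y)\le2080\gamma^2\rho^2\le2\rho^2 .
$$

Thus part 2 holds for every admissible set.

Since $G(t,\cdot)$ is 2-strongly convex, $|\nabla_yG|^2\ge4(G-\min_yG)$. Lemma 5 therefore also yields

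$$
M_j(t,y)\ge3\text{ for some }j<J\quad\Longrightarrow\quad|\nabla_yG(t,y)|\ge\gamma\rho\,100^{-J}. \tag{6.3}
$$

### 6.3 The Resisting Provider

We start with no marks. When query $n$ arrives, form the graph on $\{1,\dots,n\}$ in which two indices are adjacent if their $t$-components are within $2\rho$. Let $\mathcal C_n$ be the connected component of $n$, and let $\nu_n=|\mathcal C_n|$. Observe that

$$
n<n'\text{ and }n\in\mathcal C_{n'}\quad\Longrightarrow\quad\mathcal C_n\subset\mathcal C_{n'}\text{ and }\nu_n<\nu_{n'}. \tag{6.4}
$$

If $\nu_n>kJ$, call the query *saturated* and add no mark. Otherwise proceed as follows.

1. Write $\nu_n-1=kj_n+e_n$ with $0\le e_n<k$.
2. Call a coordinate *free at $n$* if no earlier member of $\mathcal C_n$ placed a mark of level $j_n$ with that coordinate.
3. Compute $z=z_{j_n}(t_n,y_n)$ from the current marks. Choose a free coordinate $i_n$ that maximizes $|z_i|$, and a sign $\omega_n$ with $\omega_nz_{i_n}=|z_{i_n}|$.
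4. Add a mark at $t_n$ of type $(j_n,i_n,\omega_n)$ and height $h_n=4-e_n/k$.

In either case, answer with the gradient of the function $G$ defined by the marks now present.

**A free coordinate exists.** If no earlier member of $\mathcal C_n$ placed a mark of level $j_n$, this is clear. Otherwise let $n_1$ be the first that did. The set $\mathcal C_{n_1}\setminus\{n_1\}\subset\mathcal C_n$ has at least $kj_n$ members. All of them precede $n_1$, so none placed such a mark. Hence at most $\nu_n-1-kj_n=e_n<k$ coordinates are not free.

The marks stay admissible, because every earlier query within $2\rho$ of $t_n$ belongs to $\mathcal C_n$.

**Lemma 7.** *Marks added after step $n$ do not change $G$ in a neighborhood of $(t_n,y_n)$. If query $n$ is not saturated, then $M_{j_n}(t_n,y_n)>3$ from step $n$ onwards.*

*Proof.* Work in the region $|t-t_n|<\rho$. A later query $n'$ can affect this region only if $|t_{n'}-t_n|\le2\rho$, and then (6.4) applies. If $n$ is saturated, so is every such $n'$, and nothing changes.

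Otherwise let $j=j_n$. Any mark placed by such an $n'$ has level at least $j$. Thus $c_j$ and all pieces of lower level stay fixed. If the mark has level exactly $j$, then $e_{n'}>e_n$, so its height is at most $h_n-1/k$. Since $\mathcal C_n\subset\mathcal C_{n'}$, its coordinate was free at $n$ and differs from $i_n$. Hence only two kinds of pieces can change:

- pieces of level $j$ whose coordinate $i\ne i_n$ was free at $n$;
- pieces of level greater than $j$.

We show that both kinds are dominated at $(t_n,y_n)$ at every time from step $n$ onwards. For the first kind, no mark placed up to step $n$ contributes to $h_{j,i,\omega}(t_n)$. By the choice of $i_n$,

$$
\omega z_{j,i}+h_{j,i,\omega}(t_n)\le|z_{j,i_n}|+h_n-\frac1k .
$$

The corresponding quantity for the piece $(j,i_n,\omega_n)$ equals $|z_{j,i_n}|+h_n$, and $2w<1/k$. So the first kind is dominated. The same piece shows that $M_j\ge h_n>3$, so Lemma 4(3) applies to the second kind.

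Near $(t_n,y_n)$, therefore, $F$ is at all these times determined by the pieces that do not change. ∎

Let $G$ be the function defined by the marks after step $N$. By Lemma 7 it agrees with every answer given, so the procedure run on $G$ makes exactly these queries.

Take $C_0\ge1/\gamma$. By Lemma 7 and (6.3), a query with $|\nabla_yG|<100^{-J}\rho/C_0$ is saturated. Its component is then a connected graph with more than $kJ$ vertices, so more than $kJ$ vertices lie within graph distance $kJ$ of $n$. Each of them satisfies $|t_{n'}-t_n|\le2kJ\rho$. This proves Proposition 1 and the lower bounds. ∎

**Remark 1.** Lemma 7 and the proof of Lemma 3 preserve the functions on a neighborhood of each query. The lower bounds therefore persist if the provider also returns function values and all higher derivatives.

## 7 Proof of Theorem 1: Upper Bound

**Overview of the Strategy.** Solving for $L$ prescribed weight vectors would cost order $D\log(\delta/\epsilon)$ queries each. We instead prescribe $r$ coordinates of each decoy and leave its weights open. At each query, we choose weights that cancel $r$ components of the gradient. The remaining $d-r$ components turn out to form a strongly monotone map, which Lemma 1 drives to zero. The decoys are planted without reference to $\alpha$. One search follows, which is either truthful or fake.

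### 7.1 Additional Concepts and Notation

Write $\bar g=g_{\mathbf 1}$, and let $x_0$ be a queried point with $|\nabla\bar g(x_0)|\le H^{-10}$. Then $|x_0-\bar x|\le H^{-10}$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The map $\nabla f$ is $\sigma H$-Lipschitz in operator norm, and $\nabla f(\bar x)\Pi=\nabla f(\bar x)$. By (F2), the $r$th singular value of $\nabla f(x_0)\Pi$ is at least $\sigma/2$. From a singular value decomposition, the user obtains $U\in\mathbb R^{d\times r}$ and $W\in\mathbb R^{m\times r}$ with

$$
U^\top U=I,\qquad\mathbf 1^\top W=0,\qquad\|W\|\le2/\sigma,\qquad\nabla f(x_0)W=U .
$$

Put $\alpha(\theta)=\mathbf 1/m+W\theta$ and $B(x)=\nabla f(x)W$. For $|\theta|\le1/H$, the vector $\alpha(\theta)$ is positive and sums to one, and

$$
\nabla g_{\alpha(\theta)}(x)=\nabla\bar g(x)+B(x)\theta .
$$

Let $\Omega$ be the closed ball of radius $H^{-4}$ about $x_0$.

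**Lemma 8.** *For each $x\in\Omega$ there is a unique $T(x)\in\mathbb R^r$ such that*

$$
R(x):=\nabla\bar g(x)+B(x)T(x)\quad\text{satisfies}\quad U^\top R(x)=0 .
$$

*Moreover, on $\Omega$:*

1. *$\|B\|\le2$, $|T|\le2H^{-3}$, and $|R(x_0)|\le H^{-10}$.*
2. *$T$ is $H$-Lipschitz and $R$ is $3H$-Lipschitz.*
3. *If $U^\top(x-x')=0$, then $\langle R(x)-R(x'),x-x'\rangle\ge\frac12|x-x'|^2$.*

*Proof.* The map $B$ is $2H$-Lipschitz, so $\|B-U\|\le2H^{-3}$ on $\Omega$. Hence $\|B\|\le2$, and $U^\top B$ has an inverse of norm at most 2. Thus $T=-(U^\top B)^{-1}U^\top\nabla\bar g$. Statement 1 follows, since $|\nabla\bar g|\le H^{-3}$ on $\Omega$ and $R(x_0)=(I-UU^\top)\nabla\bar g(x_0)$.

Let $g=g_{\alpha(T(x))}$, which is 1-strongly convex with a $\kappa$-Lipschitz gradient. Then

$$
R(x)-R(x')=\nabla g(x)-\nabla g(x')+B(x')\big(T(x)-T(x')\big). \tag{7.1}
$$

Multiplying by $U^\top$ gives $|T(x)-T(x')|\le2\kappa|x-x'|$. Then (7.1) gives $|R(x)-R(x')|\le5\kappa|x-x'|$. This proves statement 2.

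If $U^\top(x-x')=0$, we may replace $B(x')$ by $B(x')-U$ when taking the inner product of (7.1) with $x-x'$. The result is at least $(1-2H^{-2})|x-x'|^2$. ∎

One query at $x$ determines both $T(x)$ and $R(x)$. Uniqueness also gives

$$
T\big(x^*(\alpha(\theta),f)\big)=\theta\quad\text{whenever }|\theta|\le1/H\text{ and }x^*(\alpha(\theta),f)\in\Omega. \tag{7.2}
$$

Finally, by traversing the grid $\{0,\dots,\lceil L^{1/r}\rceil-1\}^r$ back and forth, choose distinct points $v_1=0,v_2,\dots,v_L\in\mathbb Z^r$ with $|v_l-v_{l-1}|=1$. Since $|v_l|\le\sqrt r\,L^{1/r}$, condition (4.1) gives $\delta|v_l|\le H^{-11}$.

### 7.2 The Sliced Decoy Strategy

**Part 1: Find a base point.** Apply Lemma 2 to $\bar g$, starting at the origin, to obtain $x_0$ as above. This takes at most $CD\log H$ queries.

**Part 2: Plant $L$ decoys.** We find queried points $x_1,\dots,x_L$ and parameters $\theta_l$ with $|\theta_l|\le2H^{-3}$ such that

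$$
|\nabla g_{\alpha(\theta_l)}(x_l)|\le\frac\epsilon4,\qquad|x_l-x_0|\le H^{-9},\qquad|x_l-x_{l'}|\ge2\delta\quad(l\ne l'). \tag{7.3}
$$

*Case 1: $r=d$.* Here $R\equiv0$. Query $x_l=x_0+2\delta Uv_l$ and set $\theta_l=T(x_l)$. This takes at most $L$ queries.

*Case 2: $1\le d-r\le\sqrt\kappa$.* Consider the parallel slices

$$
E_l=\{x:U^\top(x-x_0)=2\delta v_l\},
$$

which have dimension $d-r$ and are at least $2\delta$ apart. Start from $p_1=x_0$, and for $l\ge2$ from $p_l=x_{l-1}+2\delta U(v_l-v_{l-1})\in E_l$. Apply Lemma 1 on $E_l$ to find $x_l$ with $|R(x_l)|\le\epsilon/4$, and set $\theta_l=T(x_l)$.

We check by induction that the ball in Lemma 1 lies in $\Omega$, so that Lemma 8 applies. For $l=1$ its radius is at most $3H^{-10}$. Suppose the claim holds for $l$. The point $\bar p=x_0+2\delta Uv_l\in E_l$ has $|R(\bar p)|\le7H^{-10}$. By Lemma 8(3),

$$
|x_l-\bar p|\le2|R(x_l)-R(\bar p)|\le15H^{-10},
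$$

so $|x_l-x_0|\le H^{-9}$. It follows that $p_{l+1}\in\Omega$ and $|R(p_{l+1})|\le\epsilon/4+6H\delta\le7H\delta$. The next ball therefore lies in $\Omega$.

The first decoy costs at most $C(d-r)\log(1/\epsilon)$ queries. Since $\delta/\epsilon\ge H^{12}$, each later one costs at most $C(d-r)\log(\delta/\epsilon)$.

*Case 3: $d-r>\sqrt\kappa$.* Here $D_\perp=D$, and we can afford to prescribe the weights. Let $\theta_l=3H\delta v_l$ and $x_l^*=x^*(\alpha(\theta_l),f)$. By (2.1) at $x_0$, we have $|x_l^*-x_0|\le4H^{-10}$. By (7.2) and Lemma 8(2), the points $x_l^*$ are at least $3\delta$ apart.

Apply Lemma 2 to $\alpha(\theta_l)$ with $\xi=\epsilon/4$, starting from $x_{l-1}$. The resulting $x_l$ is within $\epsilon/4$ of $x_l^*$, so (7.3) holds. For $l\ge2$, the initial gradient has norm at most $\epsilon/4+2|\theta_l-\theta_{l-1}|\le7H\delta$. The costs are those of Case 2 with $\sqrt\kappa$ in place of $d-r$.

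**Part 3: Run one search, truthful or fake.** This part adapts the coupling of [1]. By (2.2), we can fix in advance weights $\beta_1,\dots,\beta_M$, and an index $j(\alpha)$ for each $\alpha\in\mathcal A$, such that

$$
|x^*(\alpha,f)-x^*(\beta_{j(\alpha)},f)|\le\epsilon/4\qquad\text{for all }f\in\mathcal F .
$$

Also fix a partition of $(0,\infty)$ into $M$ intervals $I_1,\dots,I_M$ of positive length. The responses from Part 2 determine the *cells*

$$
\mathcal A_l=\{\alpha\in\mathcal A:|\nabla g_\alpha(x_l)|<\epsilon/2\}.
$$

Each cell is open, is invariant under positive scaling, and contains $\alpha(\theta_l)$. By (2.1) and (7.3), the cells are disjoint. The user selects an index $j$ as follows.

- If $\alpha$ lies in a cell, she takes the $j$ with $\sum_i\alpha_i\in I_j$.
- Otherwise she takes $j=j(\alpha)$.

She then runs a fixed accurate strategy of length $N_0(\epsilon)$, with a fixed seed, for the weights $\beta_j$. Starting from its output, she uses Lemma 2 to reach a point $\tilde x$ with $|\nabla g_{\beta_j}(\tilde x)|\le\epsilon/4$. This refinement takes at most $CD\log\kappa$ queries. She pads the sequence to a fixed length by querying the origin.

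**Part 4: Produce an estimate.** If $\alpha\in\mathcal A_l$, the estimate is $x_l$. Otherwise it is $\tilde x$.

### 7.3 Completing the Proof of the Upper Bound

**Accuracy Constraint.** If $\alpha\in\mathcal A_l$, then (2.1) gives $|x_l-x^*(\alpha,f)|<\epsilon/2$. Otherwise $\tilde x$ is within $\epsilon/4$ of $x^*(\beta_{j(\alpha)},f)$, which is within $\epsilon/4$ of $x^*(\alpha,f)$.

**Privacy Constraint.** The query sequence depends only on $f$ and $j$. Fix a run, and let $j$ be its index. Any vector in $\mathcal A_l$ can be rescaled so that its sum lies in $I_j$. Rescaling does not change the minimizer, and the rescaled vector produces the observed queries. The information set therefore contains all the nonempty sets

$$
S_l=\{x^*(\alpha,f):\alpha\in\mathcal A_l\},\qquad l=1,\dots,L .
$$

These sets are at least $2\delta-\epsilon>\delta$ apart. Hence any $L-1$ balls of diameter $\delta$ miss one of them entirely.

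Moreover, $S_l\subset\Omega$, and by (7.2) the image of $S_l$ under the Lipschitz map $T$ contains a neighborhood of $\theta_l$. So each $S_l$ has positive $r$-dimensional Hausdorff measure, and the stronger criterion of Section 4.1 holds too.

**Length.** The number of queries is at most

$$
N_0(\epsilon)+L+C\Big(D\log H+D_\perp\log\frac1\epsilon+LD_\perp\log\frac\delta\epsilon\Big).
$$

This is at most $C\Phi$, because $H\le1/\epsilon$ and $D_\perp\le D$. When $r=d$, the last two terms vanish. The proof of Theorem 1 is complete. ∎

## 8 Conclusions and Future Work

A provider who knows the cost functions believes only decoys that lie on their Pareto set. For smooth strongly convex costs in the regime of Theorem 1, the user pays for a search in each direction transverse to that set, up to a limit of order $\sqrt\kappa$ directions. The directions along the set cost her one query per decoy in total. The additive overhead found in [1] corresponds to codimension zero.

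Several questions remain. We have not determined the leading constants, even for $d=m=2$, or the complexity when $\delta$ is within a power of $H$ of either end of its range. Our hard functions are smooth, but their third derivatives grow as $\epsilon$ decreases, and a uniform bound on them should change the logarithmic rates. Finally, our provider adapts to a fixed seed. A lower bound for strategies that may err with small probability would call for a random instance on which every fiber is hard.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 1

Evaluate $R(p)$ and let $a=|R(p)|$. We may assume $a>\xi$. On the sphere $|x-p|=2a$ we have

$$
\langle R(x),x-p\rangle\ge\tfrac12(2a)^2-2a^2=0 .
$$

By the standard consequence of Brouwer's theorem, $R$ has a zero $x^\dagger$ with $|x^\dagger-p|\le2a$.

Let $b=\xi/(2\Lambda^2)<a$. If $|R(x)|>\xi$, then $|x-x^\dagger|>2\Lambda b$. Every $x'\in E$ within $b$ of $x^\dagger$ then satisfies

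$$
\langle R(x),x-x'\rangle\ge\tfrac12|x-x^\dagger|^2-\Lambda b|x-x^\dagger|>0 .
$$

Now run the center-of-gravity method, starting from the ball of radius $3a$ about $p$. Evaluate $R$ at the centroid $x$ of the current body. Stop if $|R(x)|\le\xi$, and otherwise keep the points $x'$ with $\langle R(x),x-x'\rangle\ge0$. The ball of radius $b$ about $x^\dagger$ is never cut.

By Grünbaum's inequality [12], a half-space bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. After $n$ cuts, therefore, $b^k\le(1-1/e)^n(3a)^k$. This gives $n\le2k\log(6\Lambda^2a/\xi)$. ∎

### A.2 Proof of Lemma 2

If $d\le\sqrt\kappa$, apply Lemma 1 to $R=\nabla g_\alpha$ on $\mathbb R^d$.

Otherwise use Nesterov's accelerated method [13, Section 2.2]. For a 1-strongly convex $g$ with $\kappa$-Lipschitz gradient and minimizer $x^*$, it produces from $n$ gradient queries a point $x_n$ with

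$$
g(x_n)-g(x^*)\le\kappa\,(1-\kappa^{-1/2})^n\,|p-x^*|^2 .
$$

Combine this with $|\nabla g(x_n)|^2\le2\kappa(g(x_n)-g(x^*))$ and $|p-x^*|\le|\nabla g(p)|$, and make a last query at $x_n$. ∎

### A.3 Proof of Lemma 3

Since $|u_i|\le1$, the minimizer of $f_i^G$ is within $1/2$ of that of $G$, so it has norm at most $3/4$. At the equal-weights minimizer, $\nabla f^G=-[u_1\ \cdots\ u_m]$, whose $r$th singular value is 1. Thus $f^G\in\mathcal F$.

Let $x^*=x^*(\alpha,f^G)$, where $\alpha$ and some seed produce $Q$. Suppose that no query in $Q$ is within $\lambda$ of $x^*$. The function $\chi(x)=x_1\psi(x)$ has $|\nabla\chi(0)|=1$. Choose the absolute constant $C_1$ so that $|\nabla\chi|,\|\nabla^2\chi\|\le C_1/2$, and set

$$
\zeta(x)=2\kappa\epsilon\lambda\,\chi\Big(\frac{x-x^*}{\lambda}\Big).
$$

Then $\|\nabla^2\zeta\|\le1$, $|\nabla\zeta|\le\lambda\le1/4$, and $|\nabla\zeta(x^*)|=2\kappa\epsilon$.

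Let $\tilde f_i=f_i^G+\zeta$. These functions have Hessians between $I$ and $\kappa I$, and each minimizer moves by at most $1/4$. Their gradient matrix at the new equal-weights minimizer is again $-[u_1\ \cdots\ u_m]$. So $\tilde f\in\mathcal F$.

The function $\zeta$ vanishes near every query in $Q$. With the same weights and seed, the strategy therefore returns the same estimate for $f^G$ and $\tilde f$. But (2.1) gives $|x^*(\alpha,\tilde f)-x^*|\ge2\epsilon$, which contradicts accuracy. ∎

### A.4 Proof of Lemma 6

**The smoothed maximum.** Write $F=S\circ P$, where $P=(P_p)_p$ and $S(v)=\mathbb E\max_p(v_p+w_pX_p)$. The function $S$ is convex and $C^\infty$, and $\partial_pS$ is the probability that $p$ attains the maximum.

These probabilities sum to one, and $\partial_pS$ is nonincreasing in $v_{p'}$ for $p'\ne p$. Hence $\nabla^2S$ has zero row sums and nonpositive off-diagonal entries. Conditioning on all variables other than $X_p$ gives $\partial_p^2S\le C/w_p$. Both $\partial_pS$ and $\partial_p^2S$ vanish if $p$ is dominated. Therefore, for every vector $u$ and scalar $\bar u$,

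$$
0\le u^\top\nabla^2S\,u=\sum_{p<p'}|\partial_p\partial_{p'}S|\,(u_p-u_{p'})^2\le C\sum_{p\text{ active}}\frac{(u_p-\bar u)^2}{w_p}. \tag{A.1}
$$

**Derivatives of the pieces.** Fix a point, and let dots denote derivatives in a direction $(\tau,v)\in\mathbb R^{r'}\times\mathbb R^k$. Then

$$
\ddot F=\sum_p\partial_pS\,\ddot P_p+\dot P^\top\nabla^2S\,\dot P. \tag{A.2}
$$

The bumps for each $(j,i)$ have disjoint supports, and $\sum_js_j\le2\gamma\rho/\sqrt k$. Writing $h=h_{j,i,\omega}$, we get

$$
s_j|\dot h|,\ |\dot c_j|_\infty\le\frac{C\gamma|\tau|}{\sqrt k},\qquad s_j^2|\ddot h|,\ s_j|\ddot c_j|_\infty\le\frac{C\gamma^2|\tau|^2}{k}.
$$

Put $v_j=v-\dot c_j$, so that $|v_j-v|\le C\gamma|\tau|$. For $p=(j,i,\omega)$,

$$
\begin{aligned}
\dot P_p&=s_j\big(\omega v_{j,i}+s_j\dot h+\mu\langle z_j,v_j\rangle\big),\\
\ddot P_p&=\mu|v_j|^2-s_j\omega\ddot c_{j,i}+s_j^2\ddot h-\mu s_j\langle z_j,\ddot c_j\rangle .
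\end{aligned}
$$

There are two cases.

- Only level 0 contains active pieces. Here $c_0\equiv0$, so $v_0=v$ and $\ddot c_0=0$. We take $\bar u=s_0\mu\langle z_0,v\rangle$ in (A.1).
- The highest level with an active piece is $j'\ge1$. By Lemma 4(3), $M_j<3$ for all $j<j'$. By (6.2), $|z_j|_\infty\le300$ for all $j\le j'$, so $\mu|z_j|_1\le3/2$ and $\mu|z_j|\le3/(2\sqrt k)$. We take $\bar u=0$.

In both cases, every active piece satisfies

$$
\big|\ddot P_p-\mu|v_j|^2\big|\le C\gamma^2\mu|\tau|^2,\qquad\frac{|\dot P_p-\bar u|}{s_j}\le|v_{j,i}|+\frac{C(|\tau|+|v|)}{\sqrt k}.
$$

**Conclusion.** For a small enough absolute constant $\gamma$, the first inequality gives

$$
\frac\mu2\big(|v|^2-|\tau|^2\big)\le\ddot P_p\le\mu\big(2|v|^2+|\tau|^2\big).
$$

The first term of (A.2) is an average over active pieces, so it obeys the same bounds.

At most two levels, with $2k$ pieces each, contain active pieces. By the second inequality and (A.1), the second term of (A.2) lies between $0$ and $(C/w)(|v|^2+|\tau|^2)$.

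Since $\ddot G=(4/\mu)\ddot F+4|\tau|^2$ and $1/(\mu w)=2000k^2$,

$$
2\big(|v|^2+|\tau|^2\big)\le\ddot G\le Ck^2\big(|v|^2+|\tau|^2\big). \qquad∎
$$
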